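# Learning Every Mixture of Sparse DAGs from Logarithmically Many Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A heterogeneous population is often modeled as a mixture of causal directed acyclic graphs (DAGs) with hidden labels. Interventions are known to reveal the union of the components' edges, given faithfulness and exact independence tests. This paper shows that the whole mixture can be learned from finite samples. Fix the number of components $K$, the in-degree $d$, and a finite alphabet. A polynomial-time algorithm then uses $O(\log n)$ interventions on the $n$ variables and returns a mixture of $K$ DAGs that predicts the joint distribution under *every* hard intervention to within $\varepsilon$ in total variation. The components may have conflicting causal orders, and no faithfulness, positivity, separation, or genericity is assumed. For each $K$, the number of interventions is $O(d^{2K}\log n)$, which is optimal for fixed designs up to a factor $O(\log d)$. When out-degrees are also bounded, $O(\log n)$ samples in total recover every component of non-negligible weight at all but a constant number of nodes. Separated components are recovered at all nodes. Finally, for positive mixtures whose components overlap little, interventions on two nodes suffice.

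## 1 Introduction

Cell types, tumor subtypes, and regimes of a dynamical system can each follow their own causal graph. When the type of a sample is not recorded, the data come from a mixture of DAGs. One would like to know what the individual graphs are, and how the population would respond to experiments that have not been performed.

Varıcı, Katz, Wei, Sattigeri, and Tajer [1] began the study of interventions in this model. They learn the *true edges*, those present in at least one component, using $O(n^2)$ adaptive interventions. Their guarantees assume faithfulness and exact conditional independence (CI) tests. They observe that the component DAGs are not identifiable in general, and they leave open both the partial recovery of components and lower bounds on the number of interventions.

Learning the whole mixture faces three obstacles. First, the components need not share a causal order, so the usual node-by-node error analysis of a Bayesian network is unavailable. Second, two components may differ only in certain contexts, so labels found at one node need not transfer to another. Third, the parameters may be unidentifiable, yet the learner must produce $K$ acyclic models that fit together. We overcome these obstacles for finite alphabets and bounded in-degree.

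- **Algorithm:** Every such mixture can be learned in polynomial time, with small error under all hard interventions simultaneously (Theorem 5).
- **Number of interventions:** A fixed family of $O_K(d^{2K}\log n)$ interventions suffices, and every fixed family needs $\Omega(d^{2K}\log n/\log d)$ (Theorems 3 and 5).
- **Component DAGs:** For bounded degrees, the non-identifiability observed in [1] affects only a bounded number of nodes per component. The rest is learned from $O(\log n)$ samples, and separation removes the exceptions (Theorems 2 and 5).
- **Intervention size:** For positive mixtures with small overlap, $O(n^2)$ interventions of size at most two suffice, for every $K$ and $d$ (Theorem 6).

**Causal discovery in mixtures.** The studies in [2–4] describe the CI relations of a mixture of DAGs and learn summary graphs from observations. The study in [5] treats mixtures of unknown interventions on one linear Gaussian model. Components are recovered from observations in [6], for undirected models with sparse separators and rank conditions, and in [7], for a known bounded-degree DAG with separated components. The study in [8] learns a shared DAG up to Markov equivalence for generic parameters.

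**Learning causal models from interventions.** Acharya et al. [9] learn all interventional distributions from $O(\log n)$ interventions when the graph is known and its in-degree and confounded components are bounded. We adopt their error criterion and their idea of covering interventions (see also [10]). Their bounds do not apply here, since the graphs are unknown and the hidden label can confound all $n$ nodes.

**Mixtures of product distributions.** Edgeless components give a mixture of product distributions. Feldman, O'Donnell, and Servedio [11] learn these by guessing a few coordinates and solving for the others from pairwise moments. Our algorithm extends that plan, using maximum-volume bases [11, 15] and disjoint groups of coordinates as in [14]. Chen and Moitra [12] show that low-order moments control such mixtures, and [13] proves identifiability from $2K-1$ separated coordinates. Our main additions are a bounded tree of contexts that makes guessing possible when coordinates depend on one another, and a state-by-state reordering of the nodes that replaces a common causal order.

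## 2 Preliminaries and definitions

### 2.1 Mixture model

Let $V=[n]$ and $\Sigma=\{0,\dots,s-1\}$, where $n,s\ge2$. A *state* is an element $x\in\Sigma^n$. A mixture $M$ has $K\ge2$ components. Component $\ell$ has a weight $r_\ell$, a DAG $\mathcal G_\ell$, and *mechanisms*
$$f_{\ell,i}(x)\triangleq p_\ell(x_i\mid x_{\mathrm{pa}_\ell(i)}).$$
The weights are nonnegative and sum to one. Zero weights are allowed, so $K$ is only an upper bound.

Let $\mathcal M$ be the class of mixtures whose DAGs have in-degree at most $d\ge1$ and out-degree at most $d_{\rm out}\ge1$. The choice $d_{\rm out}=n$ is allowed, and none of our complexity bounds depends on $d_{\rm out}$. A mixture is *$\eta$-positive* if all $f_{\ell,i}\ge\eta$. We assume this only where stated.

The *scope* of node $i$ is $N_i\triangleq\{i\}\cup\bigcup_\ell\mathrm{pa}_\ell(i)$, and $N(S)\triangleq\bigcup_{i\in S}N_i$. Throughout,
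$$t\triangleq2K-1,\qquad D\triangleq Kd+1,\qquad R\triangleq4KD,$$
so that $|N_i|\le D$. The letter $C$ denotes constants depending only on $K,d,s$, and on $\eta$ where positivity is assumed. Primes refer to a second mixture $M'$.

### 2.2 Intervention model

We use stochastic hard interventions as in [1], with uniform replacement distributions. An intervention $I\subseteq V$ yields unlabeled samples from
$$p_I=\sum_\ell r_\ell\,p_{\ell,I},\qquad p_{\ell,I}(x)=s^{-|I|}\prod_{i\notin I}f_{\ell,i}(x).$$

**Definition 1 (Moments).** For $S\subseteq V$, let $\mu_S(x)\triangleq\sum_\ell r_\ell\prod_{i\in S}f_{\ell,i}(x)$.

As a function of $x_S$, this is the law of $X_S$ under $do(X_{V\setminus S}=x_{V\setminus S})$. If $N(S)\subseteq U$ and $I\cap U=U\setminus S$, then $U$ is ancestral in every post-intervention DAG, and hence
$$p_I(X_U=x_U)=s^{-|U\setminus S|}\mu_S(x).\tag{1}$$

### 2.3 Learning objectives

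**Definition 2 (Distances).** The *interventional distance* and the *moment distance* are
$$\operatorname{dist}(M,M')\triangleq\max_{S\subseteq V}\ \max_{x_{V\setminus S}}\ \frac12\sum_{x_S}|\mu_S(x)-\mu'_S(x)|,\qquad \rho(M,M')\triangleq\max_{|S|\le t}\|\mu_S-\mu'_S\|_\infty .$$

The first is the largest total variation distance under any $do$ intervention. By averaging, it also bounds the distance under any stochastic hard intervention. Our objectives are to find $\hat M\in\mathcal M$ with $\operatorname{dist}(M,\hat M)\le\varepsilon$, and to recover the components of $M$.

## 3 Interventions for learning a whole mixture

We first reduce both objectives to matching moments of order at most $t$. The proofs are in Appendix B.

**Theorem 1 (All interventions).** *Let $0<\varepsilon\le1$. If $\rho(M,M')\le(\varepsilon/(4ns))^{11K^2}$, then $\operatorname{dist}(M,M')\le\varepsilon$.*

Replacing mechanisms one at a time does not directly prove this. A hybrid of two components can be cyclic, and its total mass can be exponentially large. We instead order the nodes separately for each state, so that every hybrid we use stays within a polynomial factor of an actual component.

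The same moments control the individual components, at a precision that does not depend on $n$. Call a state $x$ *$\varepsilon$-separating* if, for all $\ell\ne m$, at least $t$ nodes satisfy $|f_{\ell,i}(x)-f_{m,i}(x)|\ge\varepsilon$.

**Theorem 2 (Components).** *There is a constant $c_K$, depending only on $K$, with the following property. Let $0<\varepsilon\le1/2$, let $M,M'\in\mathcal M$ satisfy $\rho(M,M')\le\varepsilon^{c_K}$, and put $\Gamma=(2d+1)(2d_{\rm out}+1)$.*

*(i) **Arbitrary mixtures:** For every $\ell$ with $r_\ell\ge\varepsilon$, there is an $m$ such that $\|f_{\ell,i}-f'_{m,i}\|_\infty\le\varepsilon$ for all but at most $2K^2\Gamma$ nodes $i$.*

*(ii) **Separated mixtures:** Suppose that all $r_\ell\ge\varepsilon$ and that $M$ satisfies one of the following conditions.*

- *(a) For all $\ell\ne m$, at least $3K^3\Gamma$ nodes satisfy $\|f_{\ell,i}-f_{m,i}\|_\infty>2\varepsilon$.*
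- *(b) Any two weights differ by more than $2\varepsilon$, and every assignment to at most $2d+1$ variables extends to an $\varepsilon$-separating state.*

*Then, after relabeling $M'$, we have $|r_\ell-r'_\ell|\le\varepsilon$ and $\|f_{\ell,i}-f'_{\ell,i}\|_\infty\le\varepsilon$ for all $\ell$ and $i$.*

Accurate mechanisms give exact parent sets. Define the *influence* of $k\ne i$ on a mechanism of node $i$ as the largest change caused by altering $x_k$ alone. Suppose every edge of $M$ has influence above $4\varepsilon$. Then, at each matched node, the true parents are exactly the variables with influence above $2\varepsilon$ in $M'$.

Condition (b) places no restriction on out-degrees. Appendix D shows that the bound in (i) must grow with both $K$ and $d_{\rm out}$.

**Theorem 3 (Number of interventions).** *There is an absolute constant $c>0$ such that the following holds for $d\ge2$ and $n$ large enough in terms of $K$ and $d$. For any family of fewer than $c\,d^{2K}\log n/\log d$ interventions, there are $M,M'\in\mathcal M$ with $p_I=p'_I$ for every $I$ in the family, and yet $\operatorname{dist}(M,M')\ge2^{1-t}\,t!/t^t$.*

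## 4 Learning algorithm and its analysis

The algorithm builds a polynomial-size list that contains a close copy of $M$, and then selects from it. We describe it for two settings. In the *general setting*, $M\in\mathcal M$ is arbitrary. In the *two-node setting*, $M$ is $\eta$-positive for a known $\eta$, and only interventions of size at most two are used. The proofs are in Appendix C.

### 4.1 Learning by anchors

The general setting uses the following design.

**Lemma 1 (Design).** *There is a family of $O_K(d^{2K}\log n)$ interventions, possibly with repetitions, such that for all $S\subseteq U$ with $|S|\le t$ and $|U|\le R$, at least $\ln n$ members satisfy $I\cap U=U\setminus S$. A random construction succeeds with probability at least $1-1/n$.*

Our estimates will be accurate only on sets that contain the relevant scopes, which are unknown. The next lemma removes this difficulty.

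**Lemma 2 (Unknown scopes).** *Let $S$ be known, and let $\phi:\Sigma^n\to\mathbb R$ depend only on the variables in an unknown set $N\supseteq S$ with $|N|\le k$. Suppose numbers $F(W,u)$ are given for all $W\supseteq S$ with $|W|\le2k$ and all $u\in\Sigma^W$, and that $|F(W,x_W)-\phi(x)|\le\gamma$ whenever $W\supseteq N$. Then in time $(ns)^{O(k)}$ one can find $Z\supseteq S$ with $|Z|\le k$ such that $|F(Z,x_Z)-\phi(x)|\le3\gamma$ for all $x$.*

**Algorithm 1** takes a mesh $\theta\le1/2$ with $1/\theta$ an integer. Let $(\kappa,\Lambda)=(1,1)$ in the general setting and $(\kappa,\Lambda)=(\eta^R,1/\eta)$ in the two-node setting. Define
$$\tau=\frac{\kappa\theta^3}{8K^3},\qquad\theta_1=(K+1)\Lambda\theta,\qquad\xi=12D\theta_1 .$$

**Step 1: Estimating inner products.** Consider all $U$ with $|U|\le R$ and all $u\in\Sigma^U$.

- *General setting.* For $S\subseteq U$ with $|S|\le t$, pool the samples from the interventions with $I\cap U=U\setminus S$. Let $F_S(U,u)$ be $s^{|U\setminus S|}$ times the frequency of $X_U=u$. Put $Y_{ij}=F_{\{i,j\}}$ and $v_{\ell,i}=f_{\ell,i}$.
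- *Two-node setting.* Let $Y_{ij}(U,u)$ be $(\eta s)^2$ times the frequency of $X_U=u$ under the intervention $\{i,j\}$. Put $v_{\ell,i}=\eta/f_{\ell,i}$.

Write $v_i(x)=(v_{\ell,i}(x))_\ell\in[0,1]^K$. We will show that, with high probability, there are weights $\lambda_\ell(U,u)\ge\kappa r_\ell$ such that
$$\Big|Y_{ij}(U,u)-\sum_\ell\lambda_\ell(U,u)\,v_{\ell,i}(u)\,v_{\ell,j}(u)\Big|\le\tau\quad\text{whenever } i\ne j \text{ and } N_i\cup N_j\subseteq U.\tag{2}$$

**Step 2: Guessing the anchors.** A *context* $\sigma$ is a partial assignment. Consider triples $(y,A,B)$ in which $y$ is a state extending $\sigma$, the sets $A,B\subseteq V$ are disjoint, and each of the families $\{v_a(y)\}_{a\in A}$ and $\{v_b(y)\}_{b\in B}$ is linearly independent. For each $\sigma$, fix a triple that lexicographically maximizes
$$(|A|,\ \mathrm{vol}_A,\ |B|,\ \mathrm{vol}_B).$$
Here vol is the volume of the parallelepiped spanned by the family, and equals $1$ for the empty family. Put $Q(\sigma)=N(A\cup B)\setminus\mathrm{dom}(\sigma)$.

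Form a tree rooted at the empty context. A context on fewer than $2D$ variables has one child for each way of additionally assigning a value to one variable of $Q(\sigma)$. A node is an *anchor* if it belongs to $A\cup B$ for some context in the tree.

The algorithm enumerates all possibilities for the following data:

- the tree, with $A$, $B$, and $y_{Q(\sigma)}$ at each context;
- the scope of each anchor $a$, and the table of $v_a$ rounded to multiples of $\theta$, denoted $\tilde v_a$;
- a probability vector $r^\circ$ whose entries are multiples of $\theta$ and lie within $\theta$ of those of $r$;
- the set of *heavy* components, those with $r_\ell\ge\theta$.

Steps 3 and 4 are run for each guess.

**Step 3: Solving for the other nodes.** Take a non-anchor $j$, a set $W\ni j$ with $|W|\le2D$, and $u\in\Sigma^W$. Start at the root of the tree. While $Q(\sigma)$ meets $W$, move to the child that assigns $u_k$ to the least $k\in Q(\sigma)\cap W$. At the final context, let $U=W\cup Q(\sigma)$ and $\bar u=(u,y_{Q(\sigma)})$. Solve the linear program
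$$\min_{\alpha\in[-1,1]^B}\ \max_{a\in A}\ \Big|Y_{ja}(U,\bar u)-\sum_{b\in B}\alpha_bY_{ba}(U,\bar u)\Big|.\tag{3}$$
The estimate of $v_j$ at $(W,u)$ is $\sum_b\alpha_b\tilde v_b(\bar u)$. Anchors are estimated by their guessed tables. In the two-node setting, convert these to estimates of $f$ by clipping to $[\eta,1]$ and applying $z\mapsto\eta/z$.

**Step 4: Assembling the DAGs.** For each heavy $\ell$ and each node $j$, obtain an estimate $F$ of $f_{\ell,j}$ that depends on at most $D$ variables. For a non-anchor, this uses Lemma 2 with $S=\{j\}$, $k=D$, and $\gamma=\theta_1$.

Declare as parents the variables other than $j$ whose influence on $F$ exceeds $6\theta_1$. Set the remaining variables other than $j$ to $0$. For each assignment to the parents, replace the resulting vector, indexed by $x_j$, by a nearest probability vector in sup norm. In the two-node setting, require its entries to be at least $\eta$.

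Components that are not heavy receive the empty graph and uniform mechanisms. If every step succeeds and the resulting mixture, with weights $r^\circ$, lies in $\mathcal M$, add it to the list $\mathcal L$.

**Step 5: Selecting a mixture.** In the general setting, apply Lemma 2 to $F_S$ with $k=tD$ and $\gamma=\tau$ to obtain an estimate $\hat\mu_S$. Return the $M'\in\mathcal L$ that minimizes $\max_{|S|\le t}\|\mu'_S-\hat\mu_S\|_\infty$. In the two-node setting, use the minimum-distance rule of Appendix C.5.

### 4.2 Guarantees of the algorithm

**Theorem 4 (The list contains the true mixture).** *Steps 2–4 take time $(n/\theta)^{(Kds)^{O(Kd)}}$. If (2) holds, then $\mathcal L$ contains a mixture $M^\circ$ such that, for all $\ell$ and $i$,*
$$\mathcal G^\circ_\ell\subseteq\mathcal G_\ell,\qquad|r_\ell-r^\circ_\ell|\le\xi,\qquad r_\ell\|f_{\ell,i}-f^\circ_{\ell,i}\|_\infty\le\xi .$$

This holds even when $M$ is not identifiable. It leads to our main result.

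**Theorem 5 (Guarantees for general mixtures).** *Fix a family of $O_K(d^{2K}\log n)$ interventions as in Lemma 1. For every $M\in\mathcal M$ and $0<\delta\le1/2$, Algorithm 1 draws $C\delta^{-6}$ samples per intervention, runs in time $(n/\delta)^{(Kds)^{O(Kd)}}$, and with probability at least $1-1/n$ returns $\hat M\in\mathcal M$ with $\rho(M,\hat M)\le\delta$. In particular:*

*(i) **All interventions:** With $\delta=(\varepsilon/(4ns))^{11K^2}$, the time and sample size are polynomial in $n/\varepsilon$, and $\operatorname{dist}(M,\hat M)\le\varepsilon$.*

*(ii) **Component DAGs:** With $\delta=\varepsilon^{c_K}$, the total sample size is $C\varepsilon^{-6c_K}\log n$, and Theorem 2 applies with $M'=\hat M$.*

By Theorem 3, for fixed $K$ and small $\varepsilon$, the number of interventions in (i) is optimal among fixed families up to a factor $O(\log d)$.

These interventions target many nodes at once. To treat small ones, define the *overlap*
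$$\omega(M)\triangleq1-\sum_x\max_\ell r_\ell\,p_\ell(x).$$
This is the least error probability with which someone who knows $M$ can guess the label of one observational sample.

**Theorem 6 (Guarantees for two-node interventions).** *Let $M\in\mathcal M$ be $\eta$-positive. Using the $O(n^2)$ interventions of size at most two, and time and samples polynomial in $n/\delta$, Algorithm 1 returns with probability at least $1-1/n$ a mixture $\hat M\in\mathcal M$ with*
$$\rho(M,\hat M)\le\delta+C\,\omega(M).$$
*Hence Theorem 2 applies to the output whenever $\delta$ and $\omega(M)$ are below a positive threshold that depends only on $K,d,s,\eta,\varepsilon$.*

In [1], interventions of size $|\bigcup_\ell\mathrm{pa}_\ell(i)|+1$ are shown to be necessary in the worst case. That bound concerns CI tests within one interventional distribution, whereas Algorithm 1 compares probabilities across interventions.

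## 5 Conclusion

A mixture of a fixed number of sparse discrete DAGs can be learned in polynomial time from logarithmically many interventions, whatever its mechanisms and causal orders. For bounded degrees, its components are ambiguous at only boundedly many nodes.

The exponent of the running time is large, so the result establishes tractability and does not yet give a practical procedure. Three questions remain open: whether the exponent can be made polynomial in $K$ and $d$, how many interventions adaptivity can save, and whether Theorem 6 holds with single-node interventions.

---

# Appendices

## A Auxiliary results

**Lemma 3 (Steinitz lemma, [16]).** *For any norm on $\mathbb R^h$, finitely many vectors of norm at most $1$ with sum zero can be ordered so that every partial sum has norm at most $h$.*

**Lemma 4 (Splitting, [17, Corollary 10]).** *Consider $k\ge2$ nonzero product tensors with at least two factors, and let $d_i$ be the dimension of the span of their $i$-th factors. If $k\le1+\sum_i(d_i-1)$, the tensors can be partitioned into two nonempty groups whose spans intersect only in zero.*

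**Lemma 5 (Łojasiewicz inequality, [18, Corollary 2.6.7]).** *Let $\Phi,\Psi$ be continuous semialgebraic functions on a compact semialgebraic set. If $\Psi=0$ implies $\Phi=0$, then $|\Phi|^a\le b|\Psi|$ for some constants $a,b\ge1$.*

**Lemma 6 (Cover-free families, [19, 20]).** *Let $d\ge2$, and let $n$ be large enough in terms of $d$. If none of $n$ subsets of a ground set is contained in the union of $d$ others, the ground set has at least $c\,d^2\log n/\log d$ elements, for an absolute constant $c>0$.*

## B Proofs for Section 3

For a vector $z$ and an index set $J$, write $z^J=\prod_{i\in J}z_i$.

### B.1 Proof of Theorem 1

**Lemma 7.** *Let $1\le|S|\le n$, let $z_1,\dots,z_h\in[\eta,1]^S$ with $\eta>0$, and let $g_c(J)=\sum_ac_az_a^J$ for $c\in\mathbb R^h$. If $|g_c(J)|\le\delta$ for all $J\subseteq S$ with $|J|<h$, then*
$$|g_c(S)|\le\delta E^h\max_az_a^S,\qquad\text{where } E=3n\eta^{-2h-1}.$$

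*Proof.* Let $\nu=(\max_az_a^S)^{1/|S|}\in[\eta,1]$. Center the vectors $(\ln z_{a,i})_{a\le h}$, $i\in S$, by subtracting their mean. The centered vectors have sup norm at most $\ln(1/\eta)$. Order $S$ according to Lemma 3. A sum over an interval is a difference of two partial sums, so every interval $T$ of this order satisfies
$$z_a^T\le\eta^{-2h}\nu^{|T|}\quad\text{for all }a.\tag{4}$$

We prove the following claim by induction on $k$. Suppose $c$ has at most $k$ nonzero entries, $T$ is a final segment of $S$, and $|g_c(J)|\le\delta$ for all $J\subseteq T$ with $|J|<k$. Then $|g_c(T)|\le\delta E^k\nu^{|T|}$.

The claim is trivial when $c=0$, which covers $k=0$. Otherwise choose $b$ with $c_b\ne0$. Telescoping $z_a^T-z_b^T$ gives
$$g_c(T)=z_b^T\,g_c(\emptyset)+\sum_{i\in T}z_b^{T_{<i}}\,g_{c^{(i)}}(T_{>i}),\qquad c^{(i)}_a=c_a(z_{a,i}-z_{b,i}).$$
Each $c^{(i)}$ has at most $k-1$ nonzero entries. For $J\subseteq T_{>i}$ with $|J|<k-1$,
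$$|g_{c^{(i)}}(J)|=|g_c(J\cup\{i\})-z_{b,i}\,g_c(J)|\le2\delta .$$
The induction hypothesis and (4) now give
$$|g_c(T)|\le\delta\eta^{-2h}\nu^{|T|}\big(1+2nE^{k-1}/\nu\big)\le\delta E^k\nu^{|T|}.$$
Taking $k=h$ and $T=S$ proves the lemma. ∎

To prove the theorem, put $\beta=\varepsilon/(4n)$ and $\eta=\beta/s$. Replace every mechanism $f$ of $M$ and $M'$ by $\tilde f=(1-\beta)f+\eta$, obtaining $\tilde M$ and $\tilde M'$. This resamples each node uniformly with probability $\beta$, so it moves each mixture by at most $n\beta=\varepsilon/4$ in interventional distance. Moreover,
$$\tilde\mu_S=\sum_{J\subseteq S}(1-\beta)^{|J|}\eta^{|S\setminus J|}\mu_J ,$$
and the coefficients sum to at most one. Hence $\rho(\tilde M,\tilde M')\le\rho(M,M')\le\eta^{11K^2}$.

Fix $S\ne\emptyset$ and a state $x$. Apply Lemma 7 to the $2K$ vectors of smoothed mechanism values at $x$, with coefficients $r_\ell$ and $-r'_\ell$. This gives
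$$|\tilde\mu_S(x)-\tilde\mu'_S(x)|\le\eta^{11K^2}E^{2K}\sum_\ell\Big(\prod_{i\in S}\tilde f_{\ell,i}(x)+\prod_{i\in S}\tilde f'_{\ell,i}(x)\Big).$$
Each product sums to one over $x_S$, because each component is acyclic. Since $3n\le1/\eta$, we have $E\le\eta^{-4K-2}$. Therefore
$$\operatorname{dist}(\tilde M,\tilde M')\le K\eta^{3K^2-4K}\le\eta^{3K^2-5K}\le\eta\le\varepsilon/2 .$$
The triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 2

For $a,b\in[0,1]^n$, let $\operatorname{gap}(a,b)$ be the $t$-th largest of the numbers $|a_i-b_i|$, or zero if $n<t$. For probability vectors $r,r'$ and points $a_1,\dots,a_K,b_1,\dots,b_K\in[0,1]^n$, define
$$\Psi=\max_{|S|\le t}\Big|\sum_\ell r_\ell a_\ell^S-\sum_\ell r'_\ell b_\ell^S\Big|,\qquad\Phi_1=\max_\ell\ r_\ell\min_m\operatorname{gap}(a_\ell,b_m),$$
$$\Phi_2=\Big(\min_\ell r_\ell\Big)\Big(\min_{\ell\ne m}\operatorname{gap}(a_\ell,a_m)\Big)\Big(\min_\pi\max_\ell\max\big\{|r_\ell-r'_{\pi(\ell)}|,\ \|a_\ell-b_{\pi(\ell)}\|_\infty\big\}\Big),$$
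where $\pi$ ranges over the permutations of $[K]$.

**Lemma 8.** *There is a constant $c_K$, independent of $n$, such that $\Psi\le\varepsilon^{c_K}$ implies $\Phi_1+\Phi_2\le\varepsilon^3$ for all $0<\varepsilon\le1/2$.*

*Proof.* For each pair among the $2K$ points, keep $t$ coordinates on which the pair differs most, or all coordinates if $n<t$. Delete the other coordinates, and pad with zero coordinates to reach exactly $2K^2t$. This preserves $\Phi_1$ and $\Phi_2$ and does not increase $\Psi$. The three functions are now continuous and semialgebraic on a compact set that depends only on $K$. By Lemma 5, it suffices to show that $\Psi=0$ implies $\Phi_1=\Phi_2=0$.

Assume $\Psi=0$. Apply the invertible substitution $z\mapsto(1+z)/2$ in each coordinate, which preserves equality of the moments of order at most $t$. Lemma 7 with $\delta=0$ shows that moments of all orders then agree. Undoing the substitution gives
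$$\sum_\ell r_\ell\bigotimes_i(1,a_{\ell,i})-\sum_\ell r'_\ell\bigotimes_i(1,b_{\ell,i})=0 .$$

Drop the terms of zero weight, and partition the rest into minimal vanishing subsums, called blocks. The signed weights in a block sum to zero, so each block contains both an $a$-point and a $b$-point. A block cannot split as in Lemma 4, since both parts would then vanish.

In a block, $d_i=2$ exactly when coordinate $i$ is not constant. Thus the points of a block with $k$ terms agree outside at most $k-2\le t-1$ coordinates. All gaps within a block are therefore zero, and $\Phi_1=0$.

If the first two factors of $\Phi_2$ are positive, each block contains exactly one $a$-point. There are then $K$ blocks, each with exactly one $b$-point. Since $k=2$, the two points coincide, as do their weights. Hence $\Phi_2=0$. ∎

We apply Lemma 8 at each state $x$, with $a_\ell=(f_{\ell,i}(x))_i$ and $b_\ell=(f'_{\ell,i}(x))_i$. Here $\Psi\le\rho(M,M')$, so $\Phi_1+\Phi_2\le\varepsilon^3$ at every state.

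For any two components, call $i$ together with its parents in both the *witness set* of $i$. The difference of the two mechanisms at $i$ depends only on this set, which has at most $2d+1$ elements. A variable lies in at most $2d_{\rm out}+1$ witness sets of a given pair. Thus any set of at most $2d+1$ variables meets at most $\Gamma$ of them.

**Proof of (i).** Suppose that for every $m$, more than $2K^2\Gamma$ nodes satisfy $\|f_{\ell,i}-f'_{m,i}\|_\infty>\varepsilon$. Since $Kt<2K^2$, we can greedily choose $t$ such nodes for each $m$, with all witness sets disjoint. A single state then realizes all these differences. At that state $\Phi_1>\varepsilon^2$, a contradiction.

**Proof of (ii).** At each $\varepsilon$-separating state $x$, the bound on $\Phi_2$ gives a permutation $\pi_x$ such that
$$|r_\ell-r'_{\pi_x(\ell)}|\le\varepsilon,\qquad|f_{\ell,i}(x)-f'_{\pi_x(\ell),i}(x)|\le\varepsilon\qquad\text{for all }\ell,i.\tag{5}$$

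Under (b), each $r'_m$ is within $\varepsilon$ of at most one $r_\ell$, so $\pi_x=\pi$ does not depend on $x$. Every assignment to a witness set of the pair $(\ell,\pi(\ell))$ extends to a separating state. Thus (5) gives the claim.

Under (a), let $m(\ell)$ be the match supplied by (i). Fix any assignment to a set $Z$ of at most $2d+1$ variables. For each pair $\ell\ne\ell'$, at least $3K^3\Gamma-4K^2\Gamma\ge K^3\Gamma$ of the nodes in (a) are exceptional in (i) for neither $\ell$ nor $\ell'$. Since $\binom K2t<K^3$, we can greedily choose $t$ of them for each pair, with witness sets disjoint from each other and from $Z$. Extend the assignment to a state $x$ at which all the chosen differences exceed $2\varepsilon$. This state is separating.

Suppose $m(\ell)=\pi_x(\ell')$ for some $\ell'\ne\ell$. At a node $i$ chosen for this pair, both $f_{\ell,i}(x)$ and $f_{\ell',i}(x)$ would lie within $\varepsilon$ of $f'_{m(\ell),i}(x)$, which is impossible. Hence $\pi_x(\ell)=m(\ell)$ for all $\ell$. Since $Z$ and its assignment were arbitrary, (5) again gives the claim. ∎

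### B.3 Proof of Theorem 3

Take distinct nodes $i_1,\dots,i_t$ and disjoint $d$-sets $P_1,\dots,P_t$ that avoid them. For $z\in[0,1]$, define a component as follows. Node $i_k$ has parents $P_k$. It is Bernoulli$(z)$ when all its parents equal $1$, and it is $0$ otherwise. Every other node is a root that always equals $0$.

For $j=0,\dots,t$, give the component with $z=j/t$ the weight $2^{1-t}\binom tj$. The even $j$ form $M$ and the odd $j$ form $M'$, each with $K$ components. By the finite-difference identity,
$$2^{1-t}\sum_{j=0}^t(-1)^j\binom tj\Big(\frac jt\Big)^k=\begin{cases}0,&k<t,\\ -2^{1-t}\,t!/t^t,&k=t.\end{cases}\tag{6}$$
When all of $\bigcup_kP_k$ is set to $1$, the event that every $i_k$ equals $1$ has probability $z^t$ in each component. Hence $\operatorname{dist}(M,M')\ge2^{1-t}t!/t^t$.

Suppose $I$ contains some $i_k$ or omits a node of some $P_k$. Then the probability of each state in a component is a polynomial in $z$ of degree less than $t$, and (6) gives $p_I=p'_I$. So a family that distinguishes all these pairs must contain, for every choice of nodes and sets, an intervention that includes all the $P_k$ and avoids all the $i_k$.

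Now fix $t-1$ disjoint groups of $d+1$ nodes, and let $V'$ be the set of remaining nodes. For each of the $(d+1)^{t-1}$ ways to mark one node per group, consider the interventions that omit the marked nodes and include the rest of the groups. These subfamilies are disjoint.

For every $i\in V'$ and every $d$-set $P\subseteq V'\setminus\{i\}$, each subfamily has a member that includes $P$ and omits $i$. Within one subfamily, the sets $\{I:i\notin I\}$, for $i\in V'$, therefore satisfy the hypothesis of Lemma 6. The family thus has at least
$$(d+1)^{2K-2}\cdot c\,d^2\log|V'|/\log d$$
members. Since $|V'|\ge\sqrt n$ for large $n$, the theorem follows. ∎

## C Proofs for Section 4

### C.1 Proofs of Lemmas 1 and 2

**Lemma 1.** Draw $T=\lceil32R^t(R+1)\ln(2n+1)\rceil$ interventions, each omitting every node independently with probability $1/R$. Since $R^{t+1}=O_K(d^{2K})$, this family has the stated size.

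A draw satisfies $I\cap U=U\setminus S$ with probability at least $R^{-t}(1-1/R)^R\ge R^{-t}/4$. By the Chernoff bound, fewer than $TR^{-t}/8$ draws do so with probability at most $e^{-TR^{-t}/32}\le(2n+1)^{-R-1}$. There are at most $(2n+1)^R$ pairs $(S,U)$, and $TR^{-t}/8\ge\ln n$. A union bound finishes the proof. ∎

**Lemma 2.** Call a set $Z\supseteq S$ with $|Z|\le k$ *stable* if $|F(W,u)-F(Z,u_Z)|\le2\gamma$ for all $W\supseteq Z$ with $|W|\le2k$ and all $u\in\Sigma^W$. The set $N$ is stable, so exhaustive search finds a stable set. For any stable $Z$, taking $W=Z\cup N$ gives the bound $3\gamma$. ∎

### C.2 Accuracy of Step 1

There are at most $Cn^R$ estimates.

In the general setting, suppose $N(S)\subseteq U$. By (1), all pooled samples give the event $X_U=u$ the same probability, and $F_S(U,u)$ has mean $\mu_S(u)$. With $C\tau^{-2}$ samples per intervention, each pool has at least $C\tau^{-2}\ln n$ samples. By Hoeffding's inequality and a union bound, all these estimates are within $\tau$ of their means with probability at least $1-1/(2n)$. In particular, (2) holds with $\lambda_\ell=r_\ell$.

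In the two-node setting, $(\eta s)^2p_{\ell,\{i,j\}}=p_\ell\,v_{\ell,i}\,v_{\ell,j}$. If $N_i\cup N_j\subseteq U$, the last two factors are constant on the event $X_U=u$. So $Y_{ij}(U,u)$ is an unbiased estimate of the sum in (2), with
$$\lambda_\ell(U,u)=r_\ell\,p_\ell(X_U=u)\ge\eta^Rr_\ell .$$
The inequality follows by sampling in a topological order. With $C\tau^{-2}\ln n$ samples per intervention, (2) again holds with probability at least $1-1/(2n)$.

### C.3 Proof of Theorem 4

**Lemma 9.** *Let $(y,A,B)$ be the triple of a context $\sigma$. Let $x$ be a state that extends $\sigma$ and agrees with $y$ on $Q(\sigma)$. Then every $v_j(x)$ is a linear combination of $\{v_a(x)\}_{a\in A}$ with coefficients in $[-1,1]$. If $j\notin A$, it is also such a combination of $\{v_b(x)\}_{b\in B}$.*

*Proof.* The states $x$ and $y$ agree on $N(A\cup B)$, so $(x,A,B)$ is also a maximizer. If $v_j(x)$ were outside the span of the first family, then $(x,A\cup\{j\},\emptyset)$ would be better. If its coefficient on some $v_a(x)$ exceeded $1$ in absolute value, then replacing $a$ by $j$ and emptying $B$ would increase $\mathrm{vol}_A$. For $j\notin A$, the same two arguments apply to $B$, with $A$ held fixed. ∎

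**Running time.** Since $|Q(\sigma)|\le2KD$, the tree has at most $2(2KDs)^{2D}$ contexts. Each has at most $2K$ anchors, and each anchor is described by at most $D$ nodes, $D$ symbols, and $Ks^D$ grid values. Hence there are $(n/\theta)^{(Kds)^{O(Kd)}}$ guesses. Steps 3 and 4 take $Cn^{O(D)}$ arithmetic operations per guess.

**Step 3 under the correct guess.** During the walk, $\sigma$ is a restriction of $u$ whose domain grows at each move. If $Q(\sigma)$ meets $W$, then $|\mathrm{dom}(\sigma)|<|W|\le2D$, so the required child exists. At the end, $Q(\sigma)\cap W=\emptyset$. Thus $\bar u$ is well defined, $N(A\cup B)\subseteq U$, and $|U|\le2D+2KD\le R$.

Assume $N_j\subseteq W$. Evaluate all vectors at $\bar u$, and let $\langle\cdot,\cdot\rangle$ be the bilinear form with weights $\lambda_\ell(U,\bar u)$. The sets $A$, $B$, and $\{j\}$ are disjoint, so (2) applies to every entry of (3).

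By Lemma 9, $v_j=\sum_b\alpha^*_bv_b$ for some $\alpha^*\in[-1,1]^B$. The optimum of (3) is therefore at most $(K+1)\tau$. For an optimal $\alpha$, put
$$e=\sum_b\alpha_bv_b-v_j=\sum_b(\alpha_b-\alpha_b^*)v_b .$$
Then $|\langle e,v_a\rangle|\le2(K+1)\tau$ for every $a\in A$. Applying Lemma 9 to each $v_b$ gives $e=\sum_a\beta_av_a$ with $\sum_a|\beta_a|\le2K^2$. Consequently,
$$\kappa r_\ell e_\ell^2\le\langle e,e\rangle\le4K^2(K+1)\tau\le\kappa\theta^3 .$$
For heavy $\ell$, this gives $|e_\ell|\le\theta$.

Rounding the anchors adds at most $K\theta$ to the error, and the conversion from $v$ to $f$ is $\Lambda$-Lipschitz. So for heavy $\ell$, the estimate of $f_{\ell,j}$ has error at most $\theta_1$ whenever $W\supseteq N_j$. The estimates for anchors satisfy the same bound.

**Step 4 under the correct guess.** Let $\ell$ be heavy. By Lemma 2, $\|F-f_{\ell,j}\|_\infty\le3\theta_1$. A non-parent therefore has influence at most $6\theta_1$ on $F$, so every declared parent is a true parent. Fixing the other variables changes $F$ by at most $6(D-1)\theta_1$, leaving an error of at most $6D\theta_1$. The true conditional distribution is feasible in the projection, so projecting raises the error to at most $12D\theta_1=\xi$.

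If $\ell$ is not heavy, its graph is empty and $r_\ell<\theta\le\xi$, so the stated bounds also hold. In all cases $\mathcal G^\circ_\ell\subseteq\mathcal G_\ell$. The graphs are thus acyclic and meet the degree bounds, and $M^\circ$ is added to $\mathcal L$. ∎

### C.4 Proof of Theorem 5

Choose $\theta$ of order $\delta/C$ such that $2K^2\xi+6\tau\le\delta$. Then $\tau^{-2}\le C\delta^{-6}$. We work on the event of Appendix C.2.

Since $2tD\le R$, Lemma 2 gives $\|\hat\mu_S-\mu_S\|_\infty\le3\tau$ for all $|S|\le t$. Theorem 4 gives
$$\rho(M,M^\circ)\le K(1+t)\xi=2K^2\xi .$$
The mixture $\hat M$ selected in Step 5 fits the estimates $\hat\mu_S$ at least as well as $M^\circ$ does. Hence
$$\rho(M,\hat M)\le\rho(M,M^\circ)+6\tau\le\delta .$$
Each comparison in Step 5 involves at most $2tD$ known variables, so the time bound of Theorem 4 still applies. Parts (i) and (ii) follow from Theorems 1 and 2. ∎

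### C.5 Proof of Theorem 6

**Lemma 10.** *Let $M,M'\in\mathcal M$ be $\eta$-positive, and let*
$$\zeta=\omega(M)+\omega(M')+\max_{|J|\le1}\|p_J-p'_J\|_1 .$$
*Then $\rho(M,M')\le C\zeta$.*

*Proof.* Write $p=p_\emptyset$, and let $\ell(x)$ maximize $r_\ell p_\ell(x)$. Put $w_i(x)=1/(sf_{\ell(x),i}(x))\le1/\eta$ and $w_I=\prod_{i\in I}w_i$. Since
$$p_I=\sum_\ell r_\ell p_\ell\prod_{i\in I}\frac1{sf_{\ell,i}},$$
only the terms with $\ell\ne\ell(x)$ contribute to $p_I(x)-p(x)w_I(x)$. Thus
$$\|p_I-p\,w_I\|_1\le\eta^{-|I|}\omega(M),\tag{7}$$
and likewise for $M'$.

Applying (7) with $I=\{i\}$ to both mixtures gives
$$\|p\,(w_i-w'_i)\|_1\le\|pw_i-p_{\{i\}}\|_1+\|p_{\{i\}}-p'_{\{i\}}\|_1+\|p'_{\{i\}}-p'w'_i\|_1+\|(p'-p)w'_i\|_1\le C\zeta .$$
Telescoping the product yields $\|p\,(w_I-w'_I)\|_1\le C\zeta$ for $|I|\le R$. Combining this with (7) and $\|p-p'\|_1\le\zeta$, we obtain $\|p_I-p'_I\|_1\le C\zeta$ for $|I|\le R$.

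Finally, for $|S|\le t$, apply (1) to both mixtures with $U=N(S)\cup N'(S)$ and $I=U\setminus S$. ∎

Fix $\gamma>0$, and choose $\theta$ of order $\gamma/(Cn)$ such that $K(1+ns)\xi\le\gamma$. We work on the event (2). Since $\mathcal G^\circ_\ell\subseteq\mathcal G_\ell$, we may replace mechanisms one at a time along a topological order of $\mathcal G_\ell$. By Theorem 4, for every $J$,
$$\sum_\ell\|r_\ell p_{\ell,J}-r^\circ_\ell p^\circ_{\ell,J}\|_1\le K(1+ns)\xi\le\gamma .$$
In particular, $\|p_J-p^\circ_J\|_1\le\gamma$ and $\omega(M^\circ)\le\omega(M)+\gamma$.

We select by the minimum-distance method [21], with a penalty for overlap. For $|J|\le1$, let $\mathcal A_J$ consist of the sets $\{x:p'_J(x)>p''_J(x)\}$ for $M',M''\in\mathcal L$. Define
$$\operatorname{score}(M')=\omega(M')+\max_{|J|\le1}\ \max_{H\in\mathcal A_J}|p'_J(H)-p_J(H)| .$$
Every candidate can be sampled and evaluated in polynomial time. The scores involve polynomially many means of $[0,1]$-valued variables. Using fresh data and simulation, we can therefore estimate all scores to within $\gamma$ in polynomial time, with probability at least $1-1/(2n)$. Return the candidate $\hat M$ with the least estimated score.

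Since $\operatorname{score}(M^\circ)\le\omega(M)+2\gamma$, we have $\operatorname{score}(\hat M)\le\omega(M)+4\gamma$. This bounds $\omega(\hat M)$. The total variation distance between $\hat p_J$ and $p^\circ_J$ is attained on a set in $\mathcal A_J$, so
$$\tfrac12\|\hat p_J-p_J\|_1\le\operatorname{score}(\hat M)+2\gamma\le\omega(M)+6\gamma\qquad\text{for }|J|\le1.$$
All candidates are $\eta$-positive, so Lemma 10 gives $\rho(M,\hat M)\le C(\omega(M)+\gamma)$. Taking $\gamma=\delta/C$ completes the proof. ∎

## D Additional examples

All variables below are binary. Nodes that are not mentioned are isolated and uniform in every component.

1. **The exceptions in Theorem 2 grow with $K$.** Take $2K-2$ isolated Bernoulli$(z)$ nodes, with the values of $z$ and the weights from Appendix B.3. By (6), $\operatorname{dist}(M,M')=0$. Yet every component of $M$ differs from every component of $M'$ by at least $1/t$ at all these nodes.

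2. **The exceptions grow with $d_{\rm out}$.** Let $M$ have two edgeless components of equal weight. Node $1$ is uniform in both, and $d_{\rm out}$ further nodes are Bernoulli$(1/4)$ in one component and Bernoulli$(3/4)$ in the other. Form $M'$ by exchanging the two labels whenever $x_1=1$. Every $\mu_S$ is unchanged, but node $1$ is now a parent of those $d_{\rm out}$ nodes in both components.

3. **Single-node interventions cannot produce the list of Theorem 4.** Divide the nodes into $n/2$ independent pairs, each with the same positive, dependent joint law. Take two equally weighted components. The first orients each pair arbitrarily, and the second reverses every orientation. All $2^{n/2}$ choices give the same $p_J$ for $|J|\le1$. For small $\xi$, a list computed from these distributions would need exponential size to contain a close copy of each.
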